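# A SHORT CONVERGENCE PROOF FOR THE MONOTONE MG METHOD (MMG)

Claude

*Autonomous unpublished manuscript*

## §0. Introduction

The MMG method of Zou [7] is Brandt's full approximation scheme [1] with an underrelaxed smoother and a step length in the coarse-grid correction. The main result of [7] (Theorem 1 for two grids, Theorem 2 for any number) concerns continuous M-functions, linear strictly monotone grid transfers, and an equation with a strict subsolution and a strict supersolution. It states that the sequence generated from either vector converges strictly monotonically to the solution. This note gives a short proof of that result. As in [7], the statement presupposes that the algorithm can be carried out; §4 discusses this point.

The proof in [7], the only one known to me, has four parts:

1. a strict version of the Ortega–Rheinboldt convergence theorem for relaxation, whose proof is referred to [3];
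2. an argument that keeps a lower and an upper MMG sequence ordered;
3. a comparison of two auxiliary scalar functions, which identifies the limits;
4. a passage from two grids to many, which is left to the reader.

Here we follow a single sequence and record it after every change of a component. One sign check, valid on all grids, shows that this sequence increases. Its limit is then read off from the definition of a relaxation step. The convergence theorem for relaxation, the second sequence, the comparison of scalar functions and the separate two-grid theorem all drop out. We use only the definition of an M-function, continuity, and the convergence of bounded monotone sequences. In §3 the same argument proves the non-strict Theorem 3 of [7] without its assumption that the operators are semilinear.

The elementary ingredients are not new. The sign check for one relaxation, and the recovery of its root from two successive iterates, come from [3, §13.5]. The latter is also used in [7], as is the sign check for a two-grid correction. The principle that harmless steps may be inserted into a convergent iteration is familiar from Zangwill's spacer steps [6] and from Kornhuber's multigrid methods [2], where an energy plays the role of the order. Voller [5] proposed a variant of the MMG with componentwise step lengths; I know that paper only from its abstract.

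## §1. Problem and Algorithm

Inequalities between vectors, including strict ones, are meant in every component, and $e_i$ is the $i$-th unit vector. A map $L=(L^1,\dots,L^n):\mathbb R^n\to\mathbb R^n$ is an *M-function* [3, 4] if it is off-diagonally antitone and inverse isotone:

$$x\le y,\quad x_j=y_j\ \Longrightarrow\ L^jx\ge L^jy, \tag{M1}$$

$$Lx\le Ly\ \Longrightarrow\ x\le y. \tag{M2}$$

For an equation $Lx=g$, a *relaxation of component $i$* with factor $r$ replaces $x$ by

$$x'=x+rse_i,\qquad\text{where } s \text{ solves } L^i(x+se_i)=g_i. \tag{1}$$

A *sweep* relaxes the components $1,\dots,n$ in turn. Until §3 we take $0<r<1$, as in §2 of [7].

On the levels $\ell=0,\dots,N$, where $N\ge1$, we are given maps $L_\ell:\mathbb R^{n_\ell}\to\mathbb R^{n_\ell}$. The problem is

$$L_Nu=f.$$

For $\ell\ge1$, a restrictor $R_\ell$ maps level $\ell$ to level $\ell-1$, and a prolongator $P_\ell$ maps back. We assume throughout:

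**(H)** Each $L_\ell$ is a continuous M-function. Each $R_\ell$ and $P_\ell$ is linear and strictly monotone, that is, it sends vectors $>0$ to vectors $>0$. The integers $t_1,t_2\ge0$ and $m\ge1$ satisfy $t_1+t_2\ge1$.

**Algorithm 1** (MMG [7]). One cycle on level $\ell\ge1$ for $L_\ell x=g$ acts as follows on a vector $x$ with $L_\ell x<g$.

*Step 1.* Perform $t_1$ sweeps.

*Step 2.* Put $z=R_\ell x$ and form the coarse equation

$$L_{\ell-1}w=L_{\ell-1}z+R_\ell(g-L_\ell x). \tag{2}$$

If $\ell=1$, let $w$ be its solution. If $\ell>1$, let $w$ be the result of $m$ cycles for (2) on level $\ell-1$, started at $z$. Replace $x$ by

$$x'=x+dP_\ell(w-z),\qquad\text{with any } d>0 \text{ such that } L_\ell x'<g. \tag{3}$$

*Step 3.* Perform $t_2$ sweeps.

The method repeats this cycle on level $N$ with $g=f$. For a starting vector with $L_Nx>f$, the inequalities involving $g$ are reversed.

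An *update* of a cycle is a single relaxation (1) or the correction (3), on that cycle's own level.

## §2. Convergence of Algorithm 1

Every M-function $L$ has two standard properties.

(a) *$L^ix$ is strictly increasing in $x_i$.* Otherwise $L^i(x+se_i)\le L^ix$ for some $x$ and $s>0$. Then (M1) gives $L(x+se_i)\le Lx$, contradicting (M2).

(b) *$Lx<Ly$ implies $x<y$.* Indeed, (M2) gives $x\le y$, and (M1) excludes $x_j=y_j$.

**Lemma 1.** *In a cycle started with $L_\ell x<g$, every update $x\mapsto x'$ satisfies*

$$x\le x',\qquad L_\ell x'<g. \tag{4}$$

*Every sweep and every correction, and hence the whole cycle, raises all components strictly.*

*Proof.* We use induction on $\ell$ and take the updates in order, so that $L_\ell x<g$ holds before the update considered.

For a relaxation, (a) gives $s>0$ and then, since $0<rs<s$, also $L_\ell^ix'<g_i$. Thus $x_i$ rises strictly. The other components of $L_\ell x$ do not rise, by (M1).

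For a correction, $R_\ell(g-L_\ell x)>0$, so $L_{\ell-1}z$ is strictly less than the right side of (2). Hence $w>z$: by (b) if $\ell=1$, and by the induction hypothesis, applied to the $m$ cycles in turn, if $\ell>1$. So $x'>x$, and $L_\ell x'<g$ by the choice of $d$. ∎

**Theorem 1** (Theorems 1 and 2 of [7]). *Assume (H) and $0<r<1$, and let*

$$L_Nu^0<f<L_Nv^0.$$

*Every sequence generated by Algorithm 1 from $u^0$ increases strictly at each sweep and each correction, and converges to the unique solution of $L_Nu=f$. Every sequence generated from $v^0$ decreases strictly, in the same sense, to that solution.*

*Proof.* Strict increase is part of Lemma 1. List the vectors on level $N$ as $x^0=u^0,x^1,x^2,\dots$, with one new term for each update. By (4) and (M2),

$$x^0\le x^1\le x^2\le\dots\le v^0,$$

so $x^p$ converges to some $x^*$.

Fix $i$. Every cycle contains a sweep, so infinitely many of the updates $x^p\mapsto x^{p+1}$ relax component $i$. For these $p$, definition (1) reads

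$$L_N^i\Big(x^p+\frac{x^{p+1}-x^p}{r}\Big)=f_i .$$

The argument of $L_N^i$ tends to $x^*$, so $L_N^ix^*=f_i$. Thus $L_Nx^*=f$, and (M2) shows that there is no other solution.

For $v^0$, replace each $L_\ell$ by the M-function $x\mapsto-L_\ell(-x)$, and negate all vectors and right sides. The transfers are linear, so this turns a run from $v^0$ into a run of the kind just treated, started at $-v^0$ and bounded by $-u^0$. ∎

**Remark 1.** The hypotheses provide a supersolution only on the finest grid. The relaxation lemma of [7] requires one for each equation to which it is applied. Lemma 1 above requires none, which is why it applies directly on the intermediate grids.

## §3. Algorithm and Convergence in the Non-Strict Case

Now let $0<r\le1$.

**Algorithm 2** ([7]). A cycle starts with $L_\ell x\le g$. It proceeds as in Algorithm 1, except that (3) is changed on every level as follows. Let

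$$J=\{i: L_\ell^ix=g_i\},$$

and obtain $c$ from $P_\ell(w-z)$ by setting the components in $J$ to zero. Put $x'=x+dc$, with any $d>0$ such that $L_\ell^ix'<g_i$ for all $i\notin J$. For a start from above, the inequalities involving $g$ are again reversed.

**Theorem 2.** *Assume (H) and $0<r\le1$, and let $L_Nu^0\le f\le L_Nv^0$. Every sequence generated by Algorithm 2 from $u^0$ is nondecreasing, and every sequence generated from $v^0$ is nonincreasing. Each converges to the unique solution of $L_Nu=f$.*

*Proof.* We show, by the induction of Lemma 1, that every update satisfies $x\le x'$ and $L_\ell x'\le g$.

For a relaxation, (a) gives $s\ge0$ and $L^i_\ell x'\le g_i$. The other components are handled by (M1).

For a correction, note that the transfers send vectors $\ge0$ to vectors $\ge0$, by continuity. So $L_{\ell-1}z$ is at most the right side of (2), and $w\ge z$ by (M2) or the induction hypothesis. Hence $x'\ge x$. If $i\in J$, then $x'_i=x_i$, and (M1) gives $L_\ell^ix'\le L_\ell^ix=g_i$. If $i\notin J$, the inequality holds by the choice of $d$.

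The limit and sign-reversal arguments for Theorem 1 use only these weak inequalities and $r>0$, so they apply unchanged. ∎

**Remark 2.** Theorem 3 of [7] is the case in which each $L_\ell$ is an M-matrix plus a continuous diagonal isotone map.

**Remark 3.** If $r=1$, the strict inequalities demanded by Algorithm 1 may be unattainable: when $L_N$ is the identity, one sweep reaches the solution. If a run with $r=1$ does meet these demands, the proof of Theorem 2, with no components set to zero, gives its monotone convergence. Each cycle still raises all components strictly. Indeed, its first sweep starts with $L_Nx<f$, and by (M1) the $i$-th inequality is still strict when component $i$ is relaxed.

## §4. Solvability of the Inner Equations

This section is not used in the proofs above. It concerns the presupposition, shared with [7], that the algorithm produces a sequence.

Some such presupposition is necessary. Let $N=1$, let $L_1$ be the identity on $\mathbb R^2$, and let $L_0=\arctan$ on $\mathbb R$. Take

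$$R_1x=\tfrac12(x_1+x_2),\quad P_1w=(w,w),\quad f=0,\quad u^0=(-8,-8),\quad v^0=(1,1),$$

with $r=\frac12$ and $t_1=1$. All hypotheses hold. The first sweep gives $(-4,-4)$, and (2) becomes $\arctan w=4-\arctan4$. The right side exceeds $\pi/2$, so there is no solution.

On the other hand, if $L_0,\dots,L_{N-1}$ are surjective, both algorithms can always be carried out under the hypotheses of their theorems. By symmetry it suffices to consider a start from below.

The coarsest equation is solvable by assumption, and every sufficiently small $d>0$ is admissible by continuity. It remains to solve (1) when $L_\ell x\le g$. Choose $v$ with $L_\ell v\ge g$, using surjectivity if $\ell<N$ and $v=v^0$ if $\ell=N$. Then $x\le v$ by (M2), and (M1) gives

$$L_\ell^ix\le g_i\le L_\ell^iv\le L_\ell^i\big(x+(v_i-x_i)e_i\big).$$

The intermediate value theorem provides $s$, which is unique by (a).

A nonsingular M-matrix plus a continuous diagonal isotone map on $\mathbb R^n$ is a surjective M-function [3, §13.5]. The surjectivity condition therefore holds for the five-point discretizations of $\Delta u=\varphi(u)$, $\varphi'\ge0$, considered in §4 of [7].
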